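# A short proof of the efficiency estimate for accelerated coordinate descent method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Nesterov and Stich [10] on the Accelerated Coordinate Descent Method with non-uniform sampling. As in [10], the problem is unconstrained and solvable, and the objective is convex, with known block Lipschitz constants and a known convexity parameter, which may be zero. The method and all constants are unchanged. Once the origin is placed at the point where the derivative is computed, the decrease of the potential follows from squaring one update rule. The growth of the coefficients follows from reading the stepsize equation as a Riemann sum. This second argument needs no induction and gives slightly stronger bounds than those of [10].

**Keywords:** Convex optimization, coordinate descent methods, acceleration, non-uniform sampling, complexity bounds

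## 1 Introduction

**Motivation.** Randomized coordinate descent was accelerated by Nesterov [9], who chose the active coordinate uniformly. Let $L_1,\dots,L_n$ be the Lipschitz constants of the partial derivatives, and let $\sigma>0$ be the convexity parameter in the standard Euclidean norm. Using non-uniform probabilities, Lee and Sidford [6] reached expected accuracy $\epsilon$ in

$$O\Big(\Big[\frac n\sigma\sum_{i=1}^nL_i\Big]^{1/2}\ln\frac1\epsilon\Big)\tag{1.1}$$

iterations. Allen-Zhu, Qu, Richtárik and Yuan [1], and Nesterov and Stich [10], took probabilities proportional to $L_i^{1/2}$ and lowered this bound to

$$O\Big(\frac1{\sigma^{1/2}}\sum_{i=1}^nL_i^{1/2}\,\ln\frac1\epsilon\Big).\tag{1.2}$$

Theorem 1 of [10] says more than (1.2). It treats all $\sigma\ge0$ by one method, in a family of weighted block norms, and its estimates are continuous in $\sigma$.

The shortest earlier proof of this full statement that we know is the original one. The analysis in [1] separates the cases $\sigma>0$ and $\sigma=0$, and uses a chain of four lemmas for the first. Hanzely and Richtárik [4] extend that chain to arbitrary sampling, with $\sigma>0$. Siegel [13] discretizes a differential equation, again with $\sigma>0$. Even et al. [3] apply stochastic calculus to a different method, which makes its steps at random times.

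In this paper we prove the theorem of [10] using two observations.

- If the origin is placed at the point $y_t$ where the derivative is computed, the rules for combining the iterates become two short linear relations. Squaring one of them produces exactly the quantities bounded by our assumptions on the objective. The auxiliary sequence of points used in [10] is not needed.
- The stepsize equation says that all rectangles in a certain lower Riemann sum have the same area. One elementary integral then replaces the nonlinear recurrence and the induction of [10].

The potential function is that of [10]. Remarks 1 and 2 compare the two proofs and give the sources of the other ingredients.

**Contents.** Section 2 contains the method, the theorem and its complete proof. In Section 3, we use the same argument to count iterations and to treat other probabilities.

**Notation.** The space $\mathbb E$ is a product of nonzero finite-dimensional spaces $\mathbb E^{(1)},\dots,\mathbb E^{(n)}$. We write $x^{(i)}$ for the $i$th block of $x$, and $U_i:\mathbb E^{(i)}\to\mathbb E$ for the natural embedding. The value of a linear function $s$ at $x$ is $\langle s,x\rangle$. The blocks of the gradient are denoted by $\nabla_if(x)$, so that

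$$\langle\nabla f(x),z\rangle=\sum_{i=1}^n\langle\nabla_if(x),z^{(i)}\rangle .$$

Each block carries a self-adjoint positive-definite operator $M_i$, which defines the norms $\|h\|_i=\langle M_ih,h\rangle^{1/2}$ and $\|s\|_i^*=\langle s,M_i^{-1}s\rangle^{1/2}$. We fix $\alpha\in[0,1]$ and, with the constants $L_i$ from (2.3) below, put

$$(x,z)=\sum_{i=1}^nL_i^{1-\alpha}\langle M_ix^{(i)},z^{(i)}\rangle,\qquad\|x\|^2=(x,x).\tag{1.3}$$

Our $M_i$, $\|\cdot\|$, $\sigma$ and $S$ are denoted in [10] by $B_i$, $\|\cdot\|_{[1-\alpha]}$, $\sigma_{1-\alpha}$ and $S_{\alpha/2}$.

## 2 Accelerated Coordinate Descent Method

Let $f$ be continuously differentiable, and let $x_*$ be a solution of the problem

$$\min_{x\in\mathbb E}f(x).\tag{2.1}$$

The method is given the following constants.

- *Convexity parameter* $\sigma\ge0$:

$$f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle+\tfrac\sigma2\|z-y\|^2,\qquad y,z\in\mathbb E.\tag{2.2}$$

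- *Block Lipschitz constants* $L_i>0$:

$$\|\nabla_if(y+U_ih)-\nabla_if(y)\|_i^*\le L_i\|h\|_i,\qquad y\in\mathbb E,\ h\in\mathbb E^{(i)}.\tag{2.3}$$

Integrating (2.3) along a segment gives $f(y+U_ih)\le f(y)+\langle\nabla_if(y),h\rangle+\frac{L_i}2\|h\|_i^2$. In particular,

$$f\Big(y-\tfrac1{L_i}U_iM_i^{-1}\nabla_if(y)\Big)\le f(y)-\tfrac1{2L_i}\big(\|\nabla_if(y)\|_i^*\big)^2.\tag{2.4}$$

The blocks are sampled with probabilities

$$\pi_i=\frac{L_i^{\alpha/2}}S,\qquad S=\sum_{j=1}^nL_j^{\alpha/2}.\tag{2.5}$$

In this notation, the scheme of [10] is as follows.

> **Method $ACDM_\alpha(x_0)$**  (2.6)
>
> Start from $v_0=x_0$, $A_0=0$, $B_0=1$. For $t=0,1,\dots$:
>
> 1) Draw $i_t$ from distribution (2.5), independently of the past.
>
> 2) Take $a_{t+1}>0$ such that $S^2a_{t+1}^2=A_{t+1}B_{t+1}$, with $A_{t+1}=A_t+a_{t+1}$ and $B_{t+1}=B_t+\sigma a_{t+1}$.
>
> 3) With $\alpha_t=\dfrac{a_{t+1}}{A_{t+1}}$ and $\beta_t=\dfrac{\sigma a_{t+1}}{B_{t+1}}$, set $y_t=\dfrac{(1-\alpha_t)x_t+\alpha_t(1-\beta_t)v_t}{1-\alpha_t\beta_t}$.
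>
> 4) With $h_t=-U_{i_t}M_{i_t}^{-1}\nabla_{i_t}f(y_t)$, set
> $$x_{t+1}=y_t+\frac{h_t}{L_{i_t}},\qquad v_{t+1}=(1-\beta_t)v_t+\beta_ty_t+\frac{a_{t+1}h_t}{B_{t+1}L_{i_t}^{1-\alpha}\pi_{i_t}}.$$

This method is defined exactly when $\sigma<S^2$. In that case, the quadratic equation in Step 2 has a unique positive root, and $\alpha_t\beta_t=\sigma/S^2<1$. Otherwise, there is no positive root at $t=0$. Since (2.2) and (2.3) imply $\sigma\le L_i^\alpha$, the condition holds automatically for $n\ge2$.

The next statement is Theorem 1 of [10], with the hyperbolic bounds inserted in (2.8).

**Theorem 1** *Assume (2.2) and (2.3) with $0\le\sigma<S^2$, and put $\gamma=\frac{\sigma^{1/2}}{2S}$. For all $t\ge0$, the iterates of method (2.6) satisfy*

$$2A_t\,E\big(f(x_t)-f(x_*)\big)+B_t\,E\|v_t-x_*\|^2\le\|x_0-x_*\|^2,\tag{2.7}$$

*where $E$ is the expectation in $i_0,\dots,i_{t-1}$. Moreover,*

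$$\begin{aligned}
A_t&\ge\frac{\sinh^2(\gamma t)}\sigma\ge\frac1{4\sigma}\big[(1+\gamma)^t-(1-\gamma)^t\big]^2\ge\frac{t^2}{4S^2},\\
B_t&\ge\cosh^2(\gamma t)\ge\frac14\big[(1+\gamma)^t+(1-\gamma)^t\big]^2.
\end{aligned}\tag{2.8}$$

*For $\sigma=0$, the two expressions with $\sigma$ in the denominator stand for their common limit $\frac{t^2}{4S^2}$.*

**Proof:**

Let $\Phi_t=2A_t(f(x_t)-f(x_*))+B_t\|v_t-x_*\|^2$. Fix $i_0,\dots,i_{t-1}$, which determines $x_t$, $v_t$ and $y_t$. Write $a=a_{t+1}$ and $i=i_t$, and let $E_i$ be the expectation in $i$. The method and the potential are unaffected by a shift of the origin or by adding a constant to $f$. Hence we may assume that

$$y_t=0,\qquad f(y_t)=0.$$

Put $g=-h_t/(L_i^{1-\alpha}\pi_i)$. By (1.3) and (2.5), for any fixed $z\in\mathbb E$,

$$(g,z)=\frac1{\pi_i}\langle\nabla_if(0),z^{(i)}\rangle,\qquad\|g\|^2=\frac{S^2}{L_i}\big(\|\nabla_if(0)\|_i^*\big)^2.\tag{2.9}$$

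Thus $E_i(g,z)=\langle\nabla f(0),z\rangle$, and inequalities (2.2) and (2.4) read

$$2E_i(g,z)+\sigma\|z\|^2\le2f(z),\qquad\frac1{S^2}\|g\|^2\le-2f(x_{t+1}).\tag{2.10}$$

Since $1-\alpha_t=A_t/A_{t+1}$ and $1-\beta_t=B_t/B_{t+1}$, Steps 3 and 4 with $y_t=0$ give

$$-\frac{aB_t}{B_{t+1}}v_t=A_tx_t,\qquad B_{t+1}v_{t+1}=B_tv_t-ag.\tag{2.11}$$

Square the second relation and divide by $B_{t+1}$. To the three resulting terms apply, in order, $B_t\le B_{t+1}$, the first relation, and Step 2:

$$\begin{aligned}
B_{t+1}\|v_{t+1}\|^2&=\frac{B_t^2}{B_{t+1}}\|v_t\|^2-\frac{2aB_t}{B_{t+1}}(g,v_t)+\frac{a^2}{B_{t+1}}\|g\|^2\\
&\le B_t\|v_t\|^2+2A_t(g,x_t)+\frac{A_{t+1}}{S^2}\|g\|^2.
\end{aligned}\tag{2.12}$$

As $B_{t+1}-B_t=\sigma a$, it follows that

$$\begin{aligned}
&E_i\big[B_{t+1}\|v_{t+1}-x_*\|^2-B_t\|v_t-x_*\|^2\big]\\
&\quad\overset{(2.11)}{=}E_i\big[B_{t+1}\|v_{t+1}\|^2-B_t\|v_t\|^2\big]+a\big[2E_i(g,x_*)+\sigma\|x_*\|^2\big]\\
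&\quad\overset{(2.12),(2.10)}{\le}2A_tf(x_t)-2A_{t+1}E_if(x_{t+1})+2af(x_*).
\end{aligned}$$

Since $a=A_{t+1}-A_t$, this is the inequality $E_i\Phi_{t+1}\le\Phi_t$. Averaging over the past, we get $E\Phi_t\le\Phi_0=\|x_0-x_*\|^2$ for all $t$, which is (2.7).

We turn to the coefficients. Since $B_k=1+\sigma A_k$, Step 2 says that each term of the sum below equals $1/S$. The integrand is decreasing, so

$$\frac tS=\sum_{k=1}^t\frac{A_k-A_{k-1}}{\sqrt{A_k(1+\sigma A_k)}}\le\int_0^{A_t}\frac{d\tau}{\sqrt{\tau(1+\sigma\tau)}}.\tag{2.13}$$

For $\sigma=0$, the integral is $2\sqrt{A_t}$ and $B_t=1$, which gives (2.8). For $\sigma>0$, the integral is $\frac2{\sqrt\sigma}\operatorname{arsinh}\sqrt{\sigma A_t}$. Hence $\sigma A_t\ge\sinh^2(\gamma t)$ and $B_t=1+\sigma A_t\ge\cosh^2(\gamma t)$.

Finally, since $0\le\binom tk\le\frac{t^k}{k!}$, the series of $e^{\gamma t}$ in powers of $\gamma$ dominates that of $(1+\gamma)^t$ term by term. Their odd and even parts give

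$$\sinh(\gamma t)\ge\tfrac12\big[(1+\gamma)^t-(1-\gamma)^t\big]\ge\gamma t,\qquad\cosh(\gamma t)\ge\tfrac12\big[(1+\gamma)^t+(1-\gamma)^t\big]\ge1.$$

Squaring yields the remaining inequalities in (2.8). □

**Remark 1** *Both this proof and that of [10] use (2.2) at the points $x_t$ and $x_*$, and (2.4) once. The simplification is in the work needed around these three inequalities.*

| Steps in [10] | Replaced here by |
|---|---|
| Introduce $w_t=(1-\beta_t)v_t+\beta_ty_t$, derive $y_t=(1-\alpha_t)x_t+\alpha_tw_t$, and later solve this for $w_t$ | The numerator of $y_t$ is zero |
| Expand the distance block by block around $w_t$, then estimate $\lVert w_t-x_*\rVert^2$ by convexity of the squared norm | The square (2.12), with $B_t\le B_{t+1}$ |
| Substitute $C_t=(\sigma A_t)^{1/2}$, derive a nonlinear recurrent inequality, and verify by induction a bound supplied in advance, using an auxiliary estimate for $1+C_t^2$ | The integral (2.13), which produces the bound, and $\binom tk\le t^k/k!$ |
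| Pass to the limit in the method and the estimates as $\sigma\to0$ | The same integral at $\sigma=0$ |

*An auxiliary point of the form $w_t$ also appears in recent analyses of related methods, such as [11].*

**Remark 2** *Several ingredients are known. Expanding around $y_t$ goes back to Nesterov's estimate sequences [8, Section 2.2], where the quadratic model is updated by evaluating it at that point. Randomized versions are in [6, 7]. The term discarded in (2.12) is $\beta_tB_t\|v_t-y_t\|^2$. It is also discarded in [8] and, implicitly, in [10]. Here we keep the choice of the point and dispense with the models. For potential proofs of full-gradient methods, see [2].*

*Siegel [13, Section 6] isolates the two properties of $g$ behind (2.10): it is unbiased, and its squared norm is controlled by the decrease of $f$. Kim and Yang [5] use the weights $\sinh^2$ and $\cosh^2$ for full-gradient methods, so we claim no novelty for the hyperbolic form of the bounds. We do not know an earlier derivation of these bounds by the Riemann sum (2.13).*

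## 3 Examples of applications

We keep the assumptions of Theorem 1. Nothing in this section is needed for its proof.

### 3.1 Number of iterations

Let $R=\|x_0-x_*\|>0$ and $\epsilon>0$. By (2.7), we have $Ef(x_t)-f(x_*)\le\epsilon$ as soon as $A_t\ge R^2/(2\epsilon)$. By (2.13), this holds whenever

$$t\ge S\int_0^{R^2/(2\epsilon)}\frac{d\tau}{\sqrt{\tau(1+\sigma\tau)}}.\tag{3.1}$$

The right-hand side never exceeds $SR\sqrt{2/\epsilon}$, which is its value at $\sigma=0$. For $\sigma>0$, it equals

$$\frac{2S}{\sqrt\sigma}\operatorname{arsinh}\Big(R\sqrt{\frac\sigma{2\epsilon}}\Big).$$

For $\alpha=1$ and $\epsilon\to0$, this gives (1.2). Thus one integral covers both the sublinear and the linear rate.

### 3.2 Other probabilities

Fixed arbitrary distributions were studied in [12] for convex functions and in [4] for strongly convex ones. The proof above also allows the distribution to change with time.

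Suppose that iteration $t$ uses positive probabilities $\pi_{t,i}$, chosen in advance, in Steps 1 and 4. In Step 2, replace $S$ by

$$S_t=\max_{1\le i\le n}\frac{L_i^{\alpha/2}}{\pi_{t,i}}.$$

Summing the inequalities $L_i^{\alpha/2}\le S_t\pi_{t,i}$ gives $S_t\ge S$, so the method remains defined.

With $S_t$ in place of $S$, the second equality in (2.9) becomes an upper bound on $\|g\|^2$, which is all that (2.10) requires. Hence (2.7) is still valid, and (2.13) holds with $\sum_{k=0}^{t-1}1/S_k$ in place of $t/S$. This sum is largest when every $S_k$ equals $S$, that is, exactly for the probabilities (2.5).
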